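# NO SPURIOUS STATIONARY POINTS IN THE IDENTIFICATION OF A PLANAR LIPSCHITZ WALL FROM BOUNDARY FLUX DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown Dirichlet boundary in a planar mixed Poisson problem with nonnegative, nontrivial data is to be recovered from the flux through the opposite side. The boundary is a graph with prescribed bounds on position and slope, or a spline with such bounds on its control polygon. For exact data from an admissible boundary we prove that every stationary point of the constrained least squares problem is a global minimizer, however the sensors are placed on that side. For splines with $n$ coefficients, any $n$ distinct sensors leave the true boundary as the only stationary point. If there is no source and the whole side is observed with noise level $\delta$, every stationary point lies within $C|\log\delta|^{-\theta}$ of the true boundary, where $\theta=1-\frac2\pi\arctan L$ and $L$ is the slope bound. An example shows that this rate is optimal on the Lipschitz class. The conditional gradient method attains it from every admissible initial guess.

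AMS (MOS) subject classification: 49Q10, 35R30, 65N21

## 1. Introduction and motivation

We ask whether a descent method for the following shape identification problem can come to rest at a wrong shape:

$$
(\mathcal P)\quad\begin{cases}
\min\ J(\gamma)=\frac12\int_0^1|u_x(1,s)-z(s)|^2\,dm(s)\quad\text{over }\gamma\in\mathcal A,\\
-\Delta u=f\ \text{ in }\Omega_\gamma=\{\gamma(y)<x<1,\ 0<y<1\},\\
u=0\ \text{ on }\Gamma_\gamma,\qquad u=u_D\ \text{ on }\Gamma_r,\qquad \partial_nu=0\ \text{ on }\Gamma_{01}.
\end{cases}
$$

Here $\Gamma_\gamma$ is the unknown wall $x=\gamma(y)$, $\Gamma_r$ is the side $x=1$, and $\Gamma_{01}$ consists of the horizontal sides. The measure $m$ describes the sensors. The set $\mathcal A$ consists of Lipschitz functions or of splines, with bounds on position and slope.

Kunisch and Peichl [17] studied this geometry as a model for locating the inner surface of a steel furnace, described in practice by linear splines or Bézier curves. They expressed the gradient of the cost as a product of two Lagrange multipliers and used it in a quasi-Newton method. Such a method looks for stationary points. Since the cost is not convex, it remains to decide whether these have anything to do with the true wall.

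We settle this for $(\mathcal P)$ when $f$ and $u_D$ are nonnegative and nontrivial, and the true wall $\gamma^*$ belongs to $\mathcal A$.

1. For exact data every stationary point has $J=0$, whatever the sensors and the active constraints. A spline with $n$ coefficients is the only stationary point as soon as there are $n$ sensors, and $n-1$ sensors cannot distinguish all such splines (Theorem 4.1).
2. For noisy data and well distributed sensors, every approximately stationary point satisfies an error estimate whose constants do not depend on the knots (Theorem 5.1). For $f=0$ its dependence on the noise cannot be improved in general, by any method (Theorem 5.2).
3. The conditional gradient method reaches this accuracy from every admissible initial guess (Theorem 6.1).

Our formulation differs from [17] in two respects. We bound the slope instead of the $H^2$-norm, and we observe the boundary flux instead of interior temperatures. Temperatures along a whole vertical line, as in the computations of [17], are covered after a fixed smoothing of the residual (Remark 2.2). The state equation is assumed to be solved exactly.

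Logarithmic stability for unknown boundaries was proved in [3], [22], and its logarithmic character is unavoidable, see [3], [7]. Lipschitz stability for polygons is due to [5], and [2] treats general finite dimensional problems with sufficiently many measurements. These results concern parameters that fit the data and give no information about other stationary points. The convergence theory of Landweber iteration [12] is local and assumes a tangential cone condition.

If all variations of the wall are allowed, the gradient formula of [17] and unique continuation already exclude spurious stationary points. That argument fails for splines and for active constraints. Global results are known for some coefficient problems, through specially designed inputs [13] or convex reformulation [14]. The closest work is [1], on the radial Calderón problem. Its first version excludes spurious critical points for two unknowns and two measurements, and for $n$ of each under invertibility and alternating sign hypotheses. We know of no earlier result of type 1–3 for an unknown boundary.

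A simple case shows the idea. Suppose that the residual is positive on $[0,s_1)$ and negative on $(s_1,1]$. Then $\gamma-\gamma^*$ must have a positive hump followed by a negative one. Move these two humps towards $\gamma^*$, with speeds chosen so that the flux at $s_1$ does not change to first order. It turns out that both speeds are positive, so the motion is admissible, and that the flux approaches the data at *every* other point.

The mechanism is total positivity [16]. It is known for planar hitting kernels [9], and positive minors are a classical route to global univalence [10]. We apply it both to the derivative and to the exact nonlinear residual, and link the two by an admissible variation.

Section 2 fixes the setting, and Section 3 represents the residual and the derivative. Exact data are treated in Section 4, noisy data in Section 5, and the descent method in Section 6. Three proofs of a more technical nature are deferred to the appendix.

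## 2. Problem formulation

Fix $0<a<b<1$ and $L>0$, and put

$$
\mathcal S=\{\gamma\in W^{1,\infty}(0,1):\ a\le\gamma\le b,\ |\dot\gamma|\le L\},\qquad \theta=1-\tfrac2\pi\arctan L .
$$

Throughout the paper we assume

$$
\text{(H)}\quad\begin{cases}
0\le f\in C^2([0,1]^2),\quad 0\le u_D\in C^2[0,1],\quad \dot u_D(0)=\dot u_D(1)=0,\\
u_D\not\equiv0,\ \text{ or }\ f\not\equiv0\text{ on }(b,1)\times(0,1).
\end{cases}
$$

Let $u_\gamma\in H^1(\Omega_\gamma)$ solve the state equation and set $F(\gamma)=\partial_xu_\gamma(1,\cdot)\in C[0,1]$. The measure $m$ is a Borel probability measure on $[0,1]$, and $z\in L^2(m)$. The points of $\operatorname{supp}m$ are called sensors.

Let $\psi_1,\dots,\psi_n$ be the normalized B-splines of degree $d\ge1$ on $[0,1]$, with end knots of multiplicity $d+1$ and interior knots of multiplicity at most $d$. Denote their Greville abscissae by $0=\bar y_1<\dots<\bar y_n=1$, see [6]. With $V\varphi=\sum_i\varphi(\bar y_i)\psi_i$ we define

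$$
\mathcal S_n=V\mathcal S=\Big\{\sum_i c_i\psi_i:\ a\le c_i\le b,\ |c_{i+1}-c_i|\le L(\bar y_{i+1}-\bar y_i)\Big\}.
$$

The differentiation formula for B-splines shows that $\mathcal S_n\subset\mathcal S$. Linear splines and Bézier curves are special cases.

From now on $\mathcal A$ is either $\mathcal S$ or one of the sets $\mathcal S_n$. Stationarity is measured by

$$
G(\gamma)=\sup_{\tilde\gamma\in\mathcal A}J'(\gamma)(\gamma-\tilde\gamma)\ \ge0,
$$

and $\gamma\in\mathcal A$ is *stationary* if $G(\gamma)=0$. Since $\mathcal A$ is convex, every local minimizer is stationary.

We write $\|\cdot\|$ for the maximum norm on $[0,1]$. Unless stated otherwise, positive constants $c,C$ depend only on $a,b,L,f,u_D$, the degree $d$, and the number $\kappa$ in (5.1).

**Remark 2.1.** Consider the furnace equation $\operatorname{div}(\lambda(T)\nabla T)=0$ of [17] with smooth $\lambda>0$. Suppose that $T$ equals a constant $T_0$ on the wall and that $T<T_0$ on $\Gamma_r$. The Kirchhoff transform $u=\int_T^{T_0}\lambda$ leads to $(\mathcal P)$ with $f=0$, and $F(\gamma)$ is the physical heat flux.

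**Remark 2.2.** Suppose that $z_{\mathcal C}\in L^2(0,1)$ is a measurement of $u$ on the line $\mathcal C=\{x=\bar x\}$, $b<\bar x<1$. Solve the state equation to the right of $\mathcal C$ with boundary value $z_{\mathcal C}$, and let $z$ be the resulting flux. Separation of variables gives

$$F(\gamma)-z=-K_{1-\bar x}(u_\gamma|_{\mathcal C}-z_{\mathcal C}),$$

with the smoothing operator (3.1) below. Our results therefore apply to this smoothed residual. We make no claim for the unsmoothed one. Interior point sensors cannot be placed arbitrarily: for symmetric data, $\gamma(y)$ and $\gamma(1-y)$ give the same values on $y=\frac12$.

## 3. The residual and the derivative

We extend all functions evenly and 2-periodically in $y$, and write $w=x+iy$. Then $u_\gamma$ solves a pure Dirichlet problem in $\Sigma_\gamma=\{\gamma(y)<x<1\}$. It is continuous up to the boundary, and positive inside by (H).

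Let $\Phi=\Phi_\gamma$ map $\Omega_\gamma$ conformally onto a rectangle $\{\xi+it:0<\xi<\ell,\ 0<t<1\}$, with corners going to corners and $\Gamma_\gamma$ to $\xi=0$. Monotonicity of the conformal modulus gives $1-b\le\ell\le1-a$. By reflection, $\Phi$ maps $\hat\Sigma_\gamma=\{\gamma(y)<x<2-\gamma(y)\}$ onto the strip $0<\xi<2\ell$. We put $\xi_\gamma=\operatorname{Re}\Phi_\gamma$ and define increasing homeomorphisms $\tau,\sigma$ of $[0,1]$, and of $\mathbb R$, by

$$\Phi(\gamma(y)+iy)=i\tau(y),\qquad\Phi(1+is)=\ell+i\sigma(s).$$

**Lemma 3.1.** *The following hold uniformly for $\gamma\in\mathcal S$.*

*(i) $|\arg\Phi'|\le\arctan L$, and $|\Phi(w)-\Phi(w')|\ge c|w-w'|^{1/\theta}$ on $\bar\Omega_\gamma$.*

*(ii) For each $A$ there is $C_A$ such that $|w'-w|\le A|w''-w|$ implies $|\Phi(w')-\Phi(w)|\le C_A|\Phi(w'')-\Phi(w)|$ on the closure of $\hat\Sigma_\gamma$.*

*(iii) $\sigma$ extends holomorphically to a fixed open rectangle $U\supset[0,1]$, on which $|\operatorname{Im}\sigma|\le\ell/2$ and $c\le|\dot\sigma|\le C$.*

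*(iv) $c\,\xi_\gamma\le u_\gamma\le C(x-\gamma(y))^{c}$ for $\gamma(y)\le x\le b$.*

The proof is in the appendix. For a finite signed measure $\nu$ on $[0,1]$ let $\hat\nu_j=\int\cos j\pi t\,d\nu$ and

$$
K_\ell\nu(t)=\frac{\hat\nu_0}{\ell}+2\sum_{j\ge1}\frac{j\pi}{\sinh j\pi\ell}\,\hat\nu_j\cos j\pi t,\qquad
\mathcal K_\gamma\nu=\dot\sigma\cdot(K_\ell\nu)\circ\sigma. \tag{3.1}
$$

Functions are identified with densities. By Lemma 3.1(iii), $\mathcal K_\gamma\nu$ is holomorphic in $U$, and

$$
\sup_U|\mathcal K_\gamma\nu|\le C|\nu|([0,1]),\qquad|\hat\nu_j|\le Ce^{\pi j}\|\mathcal K_\gamma\nu\|. \tag{3.2}
$$

In particular, $\mathcal K_\gamma$ is injective.

**Proposition 3.1.** *Let $\gamma,\gamma^*\in\mathcal S$ and $\omega=\max(\gamma,\gamma^*)\in\mathcal S$. With $\tau$ belonging to $\omega$, define $\beta\in C[0,1]$ by $\beta(\tau(y))=(u_{\gamma^*}-u_\gamma)(\omega(y),y)$. Then*

$$F(\gamma)-F(\gamma^*)=\mathcal K_\omega\beta .$$

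*Moreover, $\beta\circ\tau$ has everywhere the same sign as $\gamma-\gamma^*$, and $|\beta\circ\tau|\le C|\gamma-\gamma^*|^c$.*

*Proof.* The function $(u_\gamma-u_{\gamma^*})\circ\Phi_\omega^{-1}$ is harmonic, even and 2-periodic in $t$. It equals $-\beta$ on $\xi=0$ and vanishes on $\xi=\ell$. By separation of variables its $\xi$-derivative on $\xi=\ell$ is $K_\ell\beta$, and the formula follows from the chain rule. Where $\gamma>\gamma^*$, we have $u_\gamma=0<u_{\gamma^*}$ on $\Gamma_\omega$. The opposite case is symmetric. The bound follows from Lemma 3.1(iv). □

The derivative has the same structure. The next result rests on the gradient formula of [17], which we need for Lipschitz walls; compare [8]. It is proved in the appendix.

**Proposition 3.2.** *The map $F$ is of class $C^2$ from a $W^{1,\infty}$-neighborhood of $\mathcal S$ into $C[0,1]$, and its first two derivatives are bounded on $\mathcal S$. For each $\gamma\in\mathcal S$ there is a positive measure $\varrho$ on $[0,1]$ such that*

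$$F'(\gamma)v=\mathcal K_\gamma\big((v\circ\tau^{-1})\,\varrho\big).$$

*Its mass is at most $C$, and $\varrho(\tau(I))\ge c|I|^{2/\theta}$ for every interval $I\subset[0,1]$. In particular $\|F'(\gamma)v\|\le C\|v\|$.*

## 4. Stationary points for exact data

**Theorem 4.1.** *Assume (H), and let $\gamma^*\in\mathcal A$ and $z=F(\gamma^*)$.*

*(i) For every $\gamma\in\mathcal A$ there is $\tilde\gamma\in\mathcal A$ such that*

$$\big(F(\gamma)-z\big)\cdot F'(\gamma)(\tilde\gamma-\gamma)<0$$

*at every point of $[0,1]$ where $F(\gamma)\ne z$.*

*(ii) For every $m$, each stationary point of $(\mathcal P)$ satisfies $J(\gamma)=0$.*

*(iii) If there are infinitely many sensors, or if $\mathcal A=\mathcal S_n$ and there are at least $n$ sensors, then $\gamma^*$ is the only stationary point. With fewer than $n$ sensors, two distinct elements of $\mathcal S_n$ have the same readings.*

We prepare the proof with three results on sign changes. A *pattern* is an alternating sequence $p=(p_0,\dots,p_k)$ of numbers $\pm1$, with $k\ge0$. A function or finite sequence $\varphi$ *has the pattern* $p$ if $p_j\varphi(t_j)>0$ for some $t_0<\dots<t_k$. It has the pattern *with amplitude* $h>0$ if these products are at least $h$, and *weakly* if they are nonnegative.

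The first lemma uses the classical factorization of a Pólya frequency kernel [16]. We include the proof, since zeros, orientation and amplitudes all matter below.

**Lemma 4.1.** *Let $v\in C[0,1]$.*

*(i) If $K_\ell v$ has the pattern $p$ with amplitude $h$, then $v$ has it with amplitude $\ell h/2$.*

*(ii) Let $\varrho$ be a finite positive measure with $v\varrho\ne0$. If $K_\ell(v\varrho)$ has the pattern $p$ weakly, then $v$ has the pattern $p$.*

*Proof.* Let $R_i$ be the inverse of $1-(\frac{\ell}{i\pi})^2\frac{d^2}{dt^2}$ with Neumann conditions on $[0,1]$. It multiplies $\cos j\pi t$ by $(1+j^2\ell^2/i^2)^{-1}$. By Euler's product for $\sinh$, the functions $R_1\cdots R_Nv$ converge uniformly to $\ell K_\ell v$.

Suppose that $\varphi=R_i\psi$, with $\psi$ continuous, has the pattern $p$ with amplitude $h$ at points $t_j$. Maximize $p_j\varphi$ over the component of $\{p_j\varphi>0\}$ containing $t_j$. At the maximum $p_j\ddot\varphi\le0$, also at an endpoint because of the Neumann condition. There $p_j\psi\ge p_j\varphi\ge h$. Hence $\psi$ has the pattern $p$ with amplitude $h$. Iteration proves (i).

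For (ii), write $\varphi=\ell K_\ell(v\varrho)=R_1\psi$. Both $\varphi$ and $\psi$ are real analytic and not identically zero. With $\chi(t)=\cosh(\pi t/\ell)$ put $W=\chi^2\frac d{dt}(\varphi/\chi)$. Then

$$W(0)=0,\qquad W(1)=-\dot\chi(1)\varphi(1),\qquad\dot W=-(\pi/\ell)^2\chi\psi .$$

Let $p_j\varphi(t_j)\ge0$ for $j=0,\dots,k$, and set $s_0=0$. For $1\le j\le k$ the mean value theorem gives $s_j\in(t_{j-1},t_j)$ with $p_jW(s_j)\ge0$.

There is also a positive $s_{k+1}\in[t_k,1]$ with $p_kW(s_{k+1})\le0$. Otherwise $p_k\varphi/\chi$ would be nondecreasing on $[t_k,1]$. This would give $p_k\varphi(1)\ge0$ and hence $p_kW(1)\le0$, a contradiction.

Thus $p_jW(s_j)\ge0\ge p_jW(s_{j+1})$ for $0\le j\le k$. Since $W$ is analytic and not constant, $p_j\dot W<0$ somewhere in $(s_j,s_{j+1})$. So $\psi$ has the pattern $p$.

Finally choose positive continuous densities $\varrho_N$ converging weakly-$*$ to $\varrho$. Dominated convergence in the cosine series shows that $R_2\cdots R_N(v\varrho_N)\to\psi$ uniformly. For large $N$ this function has the pattern $p$. By the first part of the proof so has $v\varrho_N$, and hence $v$. □

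**Lemma 4.2.** *If a spline has a pattern with amplitude $h$, so has its sequence of B-spline coefficients.*

*Proof.* We follow [19]. Insert the points at which the pattern occurs as knots, until the values there appear among the coefficients. One insertion replaces each $c_i$ by a convex combination $c_i'$ of $c_{i-1}$ and $c_i$, keeping the two end coefficients. If $p_jc'_{i_j}\ge h$, then $p_jc_i\ge h$ for some $i\in\{i_j-1,i_j\}$. These indices are nondecreasing in $j$, and consecutive ones differ because the signs alternate. Undoing the insertions one at a time proves the claim. □

The following construction is the central step.

**Proposition 4.1.** *Let $\gamma,\gamma^*\in\mathcal A$, and let $\gamma-\gamma^*$ have the pattern $p=(p_0,\dots,p_k)$ with amplitude $h$. Let $0=s_0<s_1<\dots<s_{k+1}=1$ be arbitrary. Then there is $v$ such that*

*(i) $\gamma-v\in\mathcal A$, $\|v\|\ge ch$, and $v$ has no pattern with more than $k+1$ entries;*

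*(ii) $q=F'(\gamma)v$ vanishes at $s_1,\dots,s_k$, and $p_jq>0$ on $[s_j,s_{j+1}]\setminus\{s_1,\dots,s_k\}$ for $0\le j\le k$.*

*Proof.* We first construct a linear map $\alpha\mapsto v_\alpha$ on $\mathbb R^{k+1}$ with three properties:

- (a) $\gamma-v_\alpha\in\mathcal A$ for $\alpha\in[0,1]^{k+1}$;
- (b) every pattern of $v_\alpha$ is a pattern of the sequence $(p_j\alpha_j)_{j=0}^k$;
- (c) $\|v_\alpha\|\ge ch\max_j|\alpha_j|$.

Let $\mathcal A=\mathcal S$ and $e=\gamma-\gamma^*$. Let $I_0,\dots,I_k$ be the components of $\{e\ne0\}$ that contain the points of the pattern. Put $v_\alpha=\alpha_je$ on $I_j$ and $v_\alpha=0$ elsewhere. For $\alpha\in[0,1]^{k+1}$ the function $\gamma-v_\alpha$ is continuous and piecewise a convex combination of $\gamma$ and $\gamma^*$. This gives (a), and (b), (c) are immediate.

If $\mathcal A=\mathcal S_n$, consider the control polygons of $\gamma$ and $\gamma^*$, that is, the piecewise linear interpolants of their coefficients at the $\bar y_i$. They belong to $\mathcal S$. By Lemma 4.2 their difference has the pattern $p$ with amplitude $h$ at some of the $\bar y_i$. Apply the previous construction to the polygons, and then apply $V$. Property (a) follows from $V\mathcal S=\mathcal S_n$, and (b) from Lemma 4.2. Property (c) follows from the inequality $\|\sum c_i\psi_i\|\ge c\max|c_i|$, whose constant depends only on $d$ [6].

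The $k$ equations $(F'(\gamma)v_\alpha)(s_j)=0$, $1\le j\le k$, have a solution $\alpha\neq0$. Normalize it so that $\max\alpha_j=\max|\alpha_j|=1$, and put $v=v_\alpha\ne0$. By Proposition 3.2, Lemma 4.1(ii) and (b),

$$\text{every weak pattern of }q\text{ is a pattern of }(p_j\alpha_j)_{j=0}^k. \tag{4.1}$$

Suppose that $p_jq(s)\le0$ for some $s\in[s_j,s_{j+1}]\setminus\{s_1,\dots,s_k\}$. Then $q$ has the pattern $-p$ weakly, at the points $s_1,\dots,s_j,s,s_{j+1},\dots,s_k$. By (4.1) all $\alpha_i$ are negative, contrary to the normalization. This proves (ii).

In particular $q$ has the pattern $p$. By (4.1) all $\alpha_i$ are positive, and (i) follows from (a)–(c). □

*Proof of Theorem 4.1.* We may assume $\gamma\ne\gamma^*$. By Proposition 3.1, $r=F(\gamma)-z$ is analytic on $[0,1]$ and not identically zero. Let $s_1<\dots<s_k$ be its sign changes in $(0,1)$, and let $p$ list its successive signs. By Proposition 3.1 and Lemma 4.1, $\gamma-\gamma^*$ has the pattern $p$. Proposition 4.1 now gives (i), with $\tilde\gamma=\gamma-v$.

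If $J(\gamma)>0$, integration of (i) with respect to $m$ yields $J'(\gamma)(\tilde\gamma-\gamma)<0$. This proves (ii).

At a stationary point, $r$ therefore vanishes at all sensors. But $r$ has only finitely many zeros. If $\mathcal A=\mathcal S_n$ and $r$ had $n$ zeros, it would have both patterns with $n$ entries weakly. By Lemmas 4.1(ii) and 4.2, the $n$ coefficients of $\gamma-\gamma^*$ would have both patterns, which is impossible.

Finally, $\mathcal S_n$ has interior points in an $n$-dimensional space. By invariance of domain it admits no continuous injection into $\mathbb R^{n-1}$. □

**Corollary 4.1.** *Let $\mathcal A=\mathcal S_n\ni\gamma^*$, and suppose that there are at least $n$ sensors. There is a constant $C_*$, which may also depend on the knots, on $m$ and on $\gamma^*$, such that for every $z\in L^2(m)$ every stationary point satisfies*

$$\|\gamma-\gamma^*\|\le C_*|z-F(\gamma^*)|_{L^2(m)}.$$

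*Proof.* Otherwise there are data $z_j$ and stationary points $\gamma^*+e_j$, with $e_j\ne0$ and $|z_j-F(\gamma^*)|_{L^2(m)}=o(\|e_j\|)$. Their accumulation points are stationary for exact data, so $e_j\to0$. Testing stationarity with $\gamma^*$ gives

$$|F'(\gamma^*)e_j|^2_{L^2(m)}\le o(\|e_j\|^2).$$

Hence $F'(\gamma^*)v$ vanishes at $n$ points for some spline $v\ne0$. By Proposition 3.2 this is excluded, exactly as in the proof of (iii). □

## 5. Noisy data and approximate stationarity

For estimates that are uniform in the knots we require, with some $\kappa\ge1$ and $M\in[1,\infty]$,

$$m(I)\le\kappa\,(|I|+1/M)\quad\text{for all intervals }I. \tag{5.1}$$

Lebesgue measure satisfies (5.1) with $M=\infty$. So do $M$ equally weighted sensors, with this finite $M$, if their mutual distances are at least $1/(\kappa M)$.

**Theorem 5.1.** *Assume (H) and (5.1). Let $\gamma,\gamma^*\in\mathcal A$ and $\delta,\varepsilon\in[0,\frac12]$ satisfy $|z-F(\gamma^*)|_{L^2(m)}\le\delta$ and $G(\gamma)\le\varepsilon$. Put*

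$$N_*=\min\{M,\ |\log\delta|,\ |\log\varepsilon|^{1/2}\}.$$

*Then $\|F(\gamma)-F(\gamma^*)\|\le Ce^{-cN_*}$ and*

$$
\|\gamma-\gamma^*\|\le\begin{cases}C\,N_*^{-\theta}&\text{if }f=0,\\ C\,\big(N_*^{-1}\log(2+N_*)\big)^{\theta}&\text{in general.}\end{cases}
$$

*For $N_*=\infty$ this means $\gamma=\gamma^*$.*

**Theorem 5.2.** *Let $f=0$ and $u_D=1$. For every sufficiently small $\delta>0$ there are $\gamma_0,\gamma_1\in\mathcal S$ with*

$$\|F(\gamma_0)-F(\gamma_1)\|\le\delta,\qquad\|\gamma_0-\gamma_1\|\ge c|\log\delta|^{-\theta}.$$

The datum $F(\gamma_0)$ is compatible with both walls, so any reconstruction method errs by at least $\frac c2|\log\delta|^{-\theta}$ for one of them. When all of $\Gamma_r$ is observed, every stationary point of $(\mathcal P)$ thus attains the best possible order in this model.

We need two lemmas and a stability estimate. The first lemma is a variant of Cartan's estimate, proved in the appendix.

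**Lemma 5.1.** *Let $g\not\equiv0$ be holomorphic in $U$, with $\sup_U|g|\le e^N\|g\|$ and $N\ge1$. Then $g$ has at most $CN$ zeros in $[0,1]$. If (5.1) holds with $M\ge CN$, then*

$$m\{|g|<e^{-CN}\|g\|\}\le\tfrac13.$$

The first inequality of the next lemma is of Gelfond–Robertson type, see [21]: few sign changes imply slow growth.

**Lemma 5.2.** *Let $\gamma\in\mathcal S$, and let $0\ne v\in\mathcal S-\mathcal S$ have no pattern with more than $k+1$ entries. Then $q=F'(\gamma)v$ satisfies*

$$\sup_U|q|\le e^{C(k+1)}\|q\|,\qquad\|q\|\ge\Big(\frac{c\|v\|}{k+1}\Big)^{C(k+1)}.$$

*Proof.* Write $q=\mathcal K_\gamma\nu$ as in Proposition 3.2. Decreasing $k$ if necessary, we find $y_1<\dots<y_k$ dividing $[0,1]$ into intervals on which $v$ is alternately nonnegative and nonpositive. Put

$$X=\cos\pi t,\qquad X_j=\cos\pi\tau(y_j),\qquad P_i=\prod_{j\le i}(X-X_j).$$

The measure $P_k\nu$ has one sign. Each $P_i$ is a cosine polynomial of degree $i$ whose coefficients have absolute sum at most $2^i$. Therefore (3.2) gives

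$$\Big|\int P_i\,d\nu\Big|\le C^{i+1}\|q\|\quad(i<k),\qquad\int|P_k|\,d|\nu|\le C^{k+1}\|q\|. \tag{5.2}$$

For $|\operatorname{Im}\zeta|\le\ell/2$ we have $K_\ell\nu(\zeta)=\int H_\zeta(X)\,d\nu$, where

$$H_\zeta(X)=\frac1\ell+2\sum_{j\ge1}\frac{j\pi\cos j\pi\zeta}{\sinh j\pi\ell}\,T_j(X)$$

and $T_j$ are the Chebyshev polynomials. This function is holomorphic and bounded by $C$ in the ellipse $\{\cos\pi t:|\operatorname{Im}t|<\ell/4\}$. By Cauchy's estimates, its divided differences of order $i$ on $[-1,1]$ are bounded by $C^{i+1}$. Newton's interpolation formula reads

$$H_\zeta(X)=\sum_{i<k}H_\zeta[X_1,\dots,X_{i+1}]\,P_i+H_\zeta[X_1,\dots,X_k,X]\,P_k .$$

Integrating against $\nu$ and using (5.2) and Lemma 3.1(iii) proves the first inequality.

Since $|\dot v|\le2L$, we have $|v|\ge\|v\|/2$ on an interval of length $c\|v\|$. It contains an interval $I$ of length $c\|v\|/(k+1)$ whose distance from every $y_j$ is at least $|I|$. On $[0,1]$ we have $|\cos\pi t-\cos\pi t'|\ge|t-t'|^2$. Lemma 3.1(i) therefore gives $|P_k|\ge(c|I|^{2/\theta})^k$ on $\tau(I)$. By Proposition 3.2,

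$$\int|P_k|\,d|\nu|\ge\|v\|\,(c|I|^{2/\theta})^{k+1},$$

and (5.2) yields the second inequality. □

Below we use the normalized Fejér kernel

$$Q_N(t)=\Big(\frac{\sin(N\pi t/2)}{N\sin(\pi t/2)}\Big)^2 .$$

It is a 2-periodic trigonometric polynomial of degree $N-1$, with nonnegative Fourier coefficients of sum one. Moreover $\int_{-1}^1Q_N=2/N$, and $Q_N\le\min\{1,(Nt)^{-2}\}$ for $|t|\le1$.

**Proposition 5.1.** *Let $\gamma,\gamma^*\in\mathcal S$ and $D=\|\gamma-\gamma^*\|>0$. Then*

$$\|F(\gamma)-F(\gamma^*)\|\ge\exp\big(-CD^{-1/\theta}\log(2/D)\big).$$

*If $f=0$, the factor $\log(2/D)$ can be omitted.*

*Proof.* By symmetry we may assume $D=(\gamma-\gamma^*)(y_0)$. Use the notation of Proposition 3.1, with $\Phi=\Phi_\omega$ and with $\beta$ extended evenly and periodically. For $y\in\mathbb R$ write $w=\omega(y)+iy$ and $t=\tau(y)$, and let $w_0,t_0$ correspond to $y_0$. Put

$$w_1=w_0+(1-b)D,\qquad h=|\Phi(w_1)-\Phi(w_0)|.$$

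By Lemma 3.1(i), $cD^{1/\theta}\le h\le2$.

If $|y-y_0|\le D/4L$, then $(\gamma-\gamma^*)(y)\ge D/2$ and

$$\beta(t)=u_{\gamma^*}(w)\ge c\,\xi_{\gamma^*}(w)\ge c\,\xi_{\gamma^*}(w_1)\ge c\,\xi_\omega(w_1)\ge c_2h .$$

The four inequalities follow from Lemma 3.1(iv), Harnack's inequality, the maximum principle, and the bound on $\arg\Phi'$. Harnack's inequality is applied along the wall $\Gamma_\omega$ from $w$ to $w_0$ and then along the segment to $w_1$. This path has length at most $CD$ and distance at least $cD$ from $\partial\hat\Sigma_{\gamma^*}$.

If $|y-y_0|>D/4L$, then $|t-t_0|>c_1h$ by Lemma 3.1(ii). We take $c_1\le\frac12$.

Let $P(t)=Q_N(t-t_0)^j$. This nonnegative polynomial has fewer than $2jN$ Fourier coefficients. Their absolute sum is one, and the mean value is the largest of them. Hence the integral of $P$ over a period is at least $1/(jN)$. Integrating $\beta P$ over a period and using (3.2), we get

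$$
Ce^{\pi jN}\|F(\gamma)-F(\gamma^*)\|\ \ge\ \frac{c_2h}{jN}-\int_{c_1h<|t-t_0|\le1}(c_2h-\beta)^+P\,dt. \tag{5.3}
$$

Choose $N=\lceil2/(c_1h)\rceil$ and $j=\lceil A\log(2+1/h)\rceil$. Since $\beta$ is bounded, the integral is at most $C4^{-j}$. For a large constant $A$ this is less than half of the preceding term. The general estimate follows.

Now let $f=0$. We may assume $D<1-b$, since otherwise the logarithm is bounded. The maximum principle gives $u_\gamma\le C\xi_\omega(\cdot+D)$ in $\Sigma_\gamma$, and likewise for $\gamma^*$. For $|y-y_0|>D/4L$, Lemma 3.1(ii) then yields

$$|\beta(t)|\le C|\Phi(w+D)-\Phi(w)|\le C|t-t_0| .$$

Choose $j=2$ and $N=\lceil A/h\rceil$. The integral in (5.3) is now at most $CN^{-4}h^{-2}$, which is again less than half of the preceding term for large $A$. Thus $\|F(\gamma)-F(\gamma^*)\|\ge e^{-C/h}$. □

*Proof of Theorem 5.1.* Assume $\gamma\ne\gamma^*$ and put $r=F(\gamma)-F(\gamma^*)$. By Proposition 3.1 and (3.2), $\sup_U|r|\le C_0$. Define $N\ge1$ by $\|r\|=C_0e^{1-N}$. We show that

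$$N\ge cN_*. \tag{5.4}$$

By Lemma 5.1, $r$ has at most $C_1N$ zeros in $[0,1]$. Let $v$ be any function as in Lemma 5.2 with $k\le C_1N$, and let $q=F'(\gamma)v$. Lemma 5.1 applies to both $r$ and $q$, and the two exceptional sets have total measure at most $\frac23$. Hence there is a constant $C_2$ such that $\eta=e^{-C_2N}\le\|r\|$ and, provided $M\ge C_2N$,

$$\int|r||q|\,dm\ge4\eta\|q\|\quad\text{for all such }v. \tag{5.5}$$

If $M<C_2N$ or $\delta>\eta$, then (5.4) holds. We exclude these cases.

The compact set $\{|r|\ge\eta\}$ splits into consecutive blocks on which $r$ has alternating signs $p_0,\dots,p_k$, and $k\le C_1N$. Choose $s_1,\dots,s_k$ strictly between consecutive blocks. By Proposition 3.1 and Lemma 4.1(i), $\gamma-\gamma^*$ has the pattern $p$ with amplitude $e^{-CN}$.

Take $v$ and $q$ from Proposition 4.1. Then $rq\ge0$ wherever $|r|\ge\eta$, so that $rq\ge|r||q|-2\eta|q|$ everywhere. Since $\gamma-v\in\mathcal A$, (5.5) gives

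$$
\varepsilon\ge J'(\gamma)v=\int rq\,dm+\int(F(\gamma^*)-z)\,q\,dm\ge(2\eta-\delta)\|q\|\ge\eta\|q\| .
$$

As $\|v\|\ge e^{-CN}$, Lemma 5.2 yields $\|q\|\ge e^{-CN^2}$. Therefore $\varepsilon\ge e^{-CN^2}$, which proves (5.4) and the bound on $\|r\|$.

Comparison with Proposition 5.1 gives $N_*\le CD^{-1/\theta}\log(2/D)$ for $D=\|\gamma-\gamma^*\|$, without the logarithm if $f=0$. Solving for $D$ completes the proof. □

*Proof of Theorem 5.2.* We prescribe the inclination of the wall as a function of the conformal variable. Let $\ell=1-\frac{a+b}2$ and $\vartheta_L=\arctan L$. For a bounded, odd, 2-periodic function $\vartheta=-\sum_{j\ge1}b_j\sin j\pi t$ define

$$E_\vartheta(\zeta)=\sum_{j\ge1}b_j\frac{\cosh j\pi(\ell-\zeta)}{\sinh j\pi\ell},\qquad\zeta=\xi+it,\quad0<\xi<2\ell .$$

In $0<\xi<\ell$, its imaginary part is the bounded harmonic function with boundary values $\vartheta$ and $0$. Furthermore,

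$$|E_\vartheta(\zeta)|\le C\xi^{-1}|\vartheta|_{L^1(-1,1)}\qquad(0<\xi\le\ell). \tag{5.6}$$

If $|\vartheta|\le\vartheta_L$, define $\Psi$ by

$$\Psi(\ell)=1,\qquad\Psi'=B\,e^{E_\vartheta},\qquad B^{-1}=\int_0^1e^{E_\vartheta(\ell+it)}dt .$$

Then $|\arg\Psi'|\le\vartheta_L$. As in the proof of Lemma 3.1(i), $|\Psi'|\le C\xi^{\theta-1}$ for $\xi\le\ell$. Hence $\Psi$ is injective, is continuous up to $\xi=0$, and maps vertical lines onto even, 2-periodic graphs of slope at most $L$. The line $\xi=\ell$ is mapped onto $x=1$. Thus $\Psi=\Phi_\gamma^{-1}$, where $\gamma$ is the image of $\xi=0$. Since $u_\gamma=\xi_\gamma/\ell$,

$$\gamma(0)=1-B\int_0^\ell e^{E_\vartheta(\xi)}d\xi,\qquad F(\gamma)\big(\operatorname{Im}\Psi(\ell+it)\big)=\frac1{\ell\,\Psi'(\ell+it)}. \tag{5.7}$$

By (5.6) and the integrable bound on $\Psi'$, $\gamma$ tends uniformly to $\frac{a+b}2$ as $|\vartheta|_{L^1}\to0$. So $\gamma\in\mathcal S$ if $|\vartheta|_{L^1}$ is small.

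On $(-1,1)$ let $\vartheta_*=-\vartheta_L\operatorname{sign}t$ for $|t|<t_*$ and $\vartheta_*=0$ otherwise. Put

$$\vartheta_0=(1-Q_N)\vartheta_*,\qquad\bar\vartheta=-\vartheta_LQ_N\sin2N\pi t,\qquad\vartheta_1=\vartheta_0+\bar\vartheta .$$

Both $|\vartheta_0|$ and $|\vartheta_1|$ are at most $\vartheta_L$. For a small fixed $t_*$ and all large $N$ they define walls $\gamma_0,\gamma_1\in\mathcal S$, with constants $B_0,B_1$.

The coefficients $b_j$ of $\bar\vartheta$ are nonnegative, have sum $\vartheta_L$, and vanish unless $N<j<3N$. Hence $|E_{\bar\vartheta}|\le Ce^{-\pi\ell N}$ on $\xi=\ell$. On that line the functions $\Psi_0',\Psi_1'$ are bounded above and below and have bounded derivatives. By (5.7),

$$|B_0-B_1|+\|F(\gamma_0)-F(\gamma_1)\|\le Ce^{-\pi\ell N}.$$

On the real interval $(0,\ell)$ we have $E_{\bar\vartheta}(\xi)\ge\vartheta_Le^{-3\pi N\xi}$. The imaginary part of $E_{\vartheta_*}(\zeta)+(1-\theta)\log\zeta$ is bounded and vanishes on $\xi=0$ near the origin. By reflection this function is bounded near the origin. Together with (5.6) for $Q_N\vartheta_*$, this gives $e^{E_{\vartheta_0}}\ge cN^{1-\theta}$ on $[1/N,2/N]$. Consequently,

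$$\gamma_0(0)-\gamma_1(0)\ge B_1\int_0^\ell e^{E_{\vartheta_0}}\big(e^{E_{\bar\vartheta}}-1\big)d\xi-C|B_0-B_1|\ge cN^{-\theta}$$

for large $N$. Take $N=\lceil C|\log\delta|\rceil$. □

**Remark 5.1.** If $\mathcal A=\mathcal S_n$ but the true wall only lies in $\mathcal S$, Theorem 5.1 can be applied to $V\gamma^*$. By Proposition 3.2 the noise level then becomes $\delta+C\|\gamma^*-V\gamma^*\|$.

## 6. A globally convergent descent method

Let $\gamma^*\in\mathcal A$ and $|z-F(\gamma^*)|_{L^2(m)}\le\delta\le\frac12$. By Proposition 3.2 there is a constant $\Lambda$, independent of the knots and of $m$, which bounds $G$ on $\mathcal A$ and $|J''(\gamma)(v,v)|$ for $\gamma\in\mathcal S$, $v\in\mathcal S-\mathcal S$. The conditional gradient method is

$$
\tilde\gamma_j\in\operatorname*{arg\,min}_{\tilde\gamma\in\mathcal A}J'(\gamma_j)\tilde\gamma,\qquad
\gamma_{j+1}=\gamma_j+\frac{G(\gamma_j)}\Lambda(\tilde\gamma_j-\gamma_j). \tag{6.1}
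$$

The minimum exists because $\mathcal A$ is compact and $J'(\gamma_j)$ is continuous in the maximum norm. For splines the subproblem is a linear program.

**Theorem 6.1.** *Under (H) and the assumptions above, the following hold for every $\gamma_0\in\mathcal A$.*

*(i) $G(\gamma_j)\to0$, and an iterate with $G(\gamma_j)\le\varepsilon$ occurs within $C\varepsilon^{-2}$ steps.*

*(ii) If $\mathcal A=\mathcal S_n$, $\delta=0$, and there are at least $n$ sensors, then $\gamma_j\to\gamma^*$.*

*(iii) If (5.1) holds, then $\limsup_j\|\gamma_j-\gamma^*\|$ satisfies the bounds of Theorem 5.1 with $N_*=\min\{M,|\log\delta|\}$. In particular, $\gamma_j\to\gamma^*$ uniformly if $\delta=0$ and $m$ is Lebesgue measure.*

*Proof.* As in the standard analysis [18], Taylor's formula gives

$$J(\gamma_{j+1})\le J(\gamma_j)-\frac{G(\gamma_j)^2}{2\Lambda}.$$

Hence $\sum_jG(\gamma_j)^2\le C$, which proves (i). On the compact set $\mathcal S_n$ the function $G$ is continuous, so every accumulation point is stationary. Now (ii) follows from Theorem 4.1. Part (iii) follows from (i) and Theorem 5.1. □

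Part (iii) needs no early stopping, since the constraints provide the regularization. The proof of (ii) applies to any feasible method whose accumulation points are stationary, for example projected Landweber iteration for the spline coefficients with a small fixed step.

## 7. Appendix

*Proof of Lemma 3.1.* (i) Let $\operatorname{Re}w'\ge L|\operatorname{Im}w'|$ and $|w'|<1-b$. The periodic harmonic function $\xi_\gamma(\cdot+w')-\xi_\gamma$ is nonnegative on both boundary components of $\Sigma_\gamma$, and hence inside. Letting $w'\to0$ along rays gives $\operatorname{Re}(w'\Phi')\ge0$. This means $|\arg\Phi'|\le\arctan L=(1-\theta)\frac\pi2$, and by reflection the bound holds in $\hat\Sigma_\gamma$.

For $\Psi=\Phi^{-1}$, the periodic function $(\Psi')^{1/(1-\theta)}$ therefore has nonnegative real part in $0<\xi<2\ell$. On $\xi=\ell$ the function $\Psi'$ is positive with mean one, so it takes the value one there. For $\xi\le\ell$ the hyperbolic distance from $\xi+it$ to the nearest such point is at most $\log(1/\xi)+C$. The Schwarz–Pick lemma gives

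$$|\Psi'(\xi+it)|\le C\xi^{\theta-1}.$$

Integration along horizontal and vertical segments shows that $\Psi$ is uniformly $\theta$-Hölder continuous on the closed rectangle. This is the second assertion.

(ii) Let $T$ be the homeomorphism of the plane that preserves $y$, maps each segment $0\le x\le2$ affinely onto $[\gamma(y),2-\gamma(y)]$, and translates the remaining half-lines. It is bi-Lipschitz, uniformly in $\gamma$. Thus $\Phi\circ T$ is a uniformly quasiconformal map between straight strips, and it extends to the plane by repeated reflection. So $\Phi$ extends as well. A quasiconformal homeomorphism of the plane is quasisymmetric, with a bound depending only on its dilatation [4, Chapter 3]. This is (ii).

(iii) In $|x-1|<1-b$ the function $\Phi'$ is periodic and has positive real part, and it equals one somewhere on $x=1$. Hence $c\le|\Phi'|\le C$ for $|x-1|\le\frac{1-b}2$. Since $\sigma(s)=-i(\Phi(1+is)-\ell)$, a sufficiently thin rectangle $U$ has the required properties.

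(iv) Let $u_b$ be the state for the constant wall $b$. By (H) and the maximum principle, $u_\gamma\ge u_b\ge c$ on $x=\frac{1+b}2$. Since $\xi_\gamma\le1$ there and $u_\gamma$ is superharmonic, the lower bound follows. Similarly $u_\gamma\le u_a\le C$. The upper bound is then the boundary Hölder estimate for bounded right-hand sides under a uniform exterior cone condition [11, Section 8.10]. □

*Proof of Proposition 3.2.* Transport the state equation to the unit square by the map that is the identity for $x\ge\frac{1+b}2$ and maps $(0,\frac{1+b}2)$ affinely onto $(\gamma(y),\frac{1+b}2)$. The new coefficients are uniformly elliptic and are smooth functions of $(\gamma,\dot\gamma)$. The new right-hand side is of class $C^2$ in $\gamma$. So the transported state is a $C^2$ function of $\gamma\in W^{1,\infty}$ with values in $H^1$, with derivatives bounded on $\mathcal S$.

Differences of states are harmonic for $x>\frac{1+b}2$ and vanish on $x=1$. By reflection, the flux is a bounded map from such functions into $C[0,1]$. This proves the first assertion.

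Let $\varphi$ be smooth, even and 2-periodic. Let $\lambda$ be the periodic harmonic function in $\Sigma_\gamma$ with values $0$ on the wall and $\varphi$ on $x=1$. With $u=u_\gamma$,

$$\int_0^1\varphi F(\gamma)\,ds=\int_{\Omega_\gamma}(\nabla u\cdot\nabla\lambda-f\lambda),$$

and this identity holds for any $H^1$ function with the same Dirichlet values as $\lambda$.

Put $Y=(v(y)\chi(x),0)$, where $\chi$ is smooth, equals one for $x\le\frac{1+b}2$, and vanishes near $x=1$. Apply the identity to the wall $\gamma+\epsilon v$ with the test function $\lambda\circ(\mathrm{id}+\epsilon Y)^{-1}$, and differentiate at $\epsilon=0$. The material derivative of $u$ drops out because $\lambda$ is harmonic. We obtain

$$\int_0^1\varphi F'(\gamma)v\,ds=\int_{\Omega_\gamma}\Big[(\operatorname{div}Y\,\mathrm{Id}-DY-DY^T)\nabla u\cdot\nabla\lambda-\lambda\operatorname{div}(fY)\Big].$$

The integrand is the divergence of

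$$(\nabla u\cdot\nabla\lambda)Y-(Y\cdot\nabla u)\nabla\lambda-(Y\cdot\nabla\lambda)\nabla u-f\lambda Y .$$

We use the following regularity theorem [15], [23]. If a harmonic function in a bounded Lipschitz domain has Lipschitz boundary values, then its gradient has a square integrable nontangential maximal function. The gradient has nontangential limits almost everywhere, and their tangential part is the derivative of the boundary values.

After the change of variables $e^{\pi w}$, the theorem applies to $\lambda$ and $\xi_\gamma$. It applies to $u$ after subtraction of a periodic $C^1$ particular solution. Apply the divergence theorem on $\Omega_{\gamma+\epsilon}$, where only the shifted wall contributes, and let $\epsilon\downarrow0$. The limits of $\nabla u$ and $\nabla\lambda$ are normal to the wall, so dominated convergence gives

$$\int_0^1\varphi F'(\gamma)v\,ds=\int_0^1\partial_nu\,\partial_n\lambda\;v\,dy .$$

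This is the multiplier formula of [17]. Separation of variables in the rectangle shows that

$$\partial_n\lambda=\partial_n\xi_\gamma\cdot K_\ell(\varphi\circ\sigma^{-1})\circ\tau .$$

Since $K_\ell$ has a symmetric kernel, the claimed representation holds with $\varrho$ the image under $\tau$ of the measure $\partial_nu\,\partial_n\xi_\gamma\,dy$.

By Lemma 3.1(iv), $\partial_nu\le c\,\partial_n\xi_\gamma\le0$, so $\varrho$ is positive. The Cauchy–Riemann equations, integrated along shifted walls, give in the limit

$$|\tau(I)|=\int_I|\partial_n\xi_\gamma|\sqrt{1+\dot\gamma^2}\,dy .$$

By the Cauchy–Schwarz inequality and Lemma 3.1(i),

$$\varrho(\tau(I))\ge c\int_I|\partial_n\xi_\gamma|^2dy\ge c|\tau(I)|^2\ge c|I|^{2/\theta}.$$

Finally, the mass of $\varrho$ equals $\ell\int_0^1F'(\gamma)1\,ds\le C$. □

*Proof of Lemma 5.1.* Normalize $\|g\|=|g(s_*)|=1$ with $s_*\in[0,1]$, and fix an open rectangle $U'$ with $[0,1]\subset U'\Subset U$. Apply Jensen's formula after mapping $(U,s_*)$ conformally onto the unit disc and its center. It shows that $g$ has $k\le CN$ zeros $\zeta_1,\dots,\zeta_k$ in $U'$, counted with multiplicity.

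Write $g=g_1\prod_i(s-\zeta_i)$. The maximum principle gives $|g_1|\le e^{CN}$ in $U$, while $|g_1(s_*)|\ge e^{-CN}$. Harnack's inequality for the nonnegative harmonic function $CN-\log|g_1|$ in $U'$ yields $|g_1|\ge e^{-CN}$ on $[0,1]$, with a larger $C$.

By Cartan's lemma [20, Lecture 11], for every $H>0$ we have $\prod_i|s-\zeta_i|\ge(H/e)^k$ outside at most $k$ discs whose radii have sum at most $2H$. By (5.1) these discs have $m$-measure at most $\kappa(4H+k/M)$. This is at most $\frac13$ if $H=1/(24\kappa)$ and $M\ge6\kappa k$. □

## References

[1] G.S. Alberti, R. Petit, C. Poon and I. Waldspurger: *On the non-convexity issue in the radial Calderón problem*, arXiv:2507.03379 (first version, 2025, by the first three authors)

[2] G.S. Alberti and M. Santacesaria: *Infinite-dimensional inverse problems with finite measurements*, Arch. Ration. Mech. Anal. **243** (2022), 1–31

[3] G. Alessandrini, E. Beretta, E. Rosset and S. Vessella: *Optimal stability for inverse elliptic boundary value problems with unknown boundaries*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **29** (2000), 755–806

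[4] K. Astala, T. Iwaniec and G. Martin: *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press (2009)

[5] V. Bacchelli and S. Vessella: *Lipschitz stability for a stationary 2D inverse problem with unknown polygonal boundary*, Inverse Problems **22** (2006), 1627–1658

[6] C. de Boor: *A Practical Guide to Splines*, revised edition, Springer, New York (2001)

[7] M. Di Cristo and L. Rondi: *Examples of exponential instability for inverse inclusion and scattering problems*, Inverse Problems **19** (2003), 685–701

[8] A.R. Elcrat and K.G. Miller: *Variational formulas on Lipschitz domains*, Trans. Amer. Math. Soc. **347** (1995), 2669–2678

[9] S. Fomin: *Loop-erased walks and total positivity*, Trans. Amer. Math. Soc. **353** (2001), 3563–3583

[10] D. Gale and H. Nikaidô: *The Jacobian matrix and global univalence of mappings*, Math. Ann. **159** (1965), 81–93

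[11] D. Gilbarg and N.S. Trudinger: *Elliptic Partial Differential Equations of Second Order*, second edition, Springer, Berlin (1983)

[12] M. Hanke, A. Neubauer and O. Scherzer: *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math. **72** (1995), 21–37

[13] B. Harrach: *Uniqueness, stability and global convergence for a discrete inverse elliptic Robin transmission problem*, Numer. Math. **147** (2021), 29–70

[14] B. Harrach: *The Calderón problem with finitely many unknowns is equivalent to convex semidefinite optimization*, arXiv:2203.16779

[15] D.S. Jerison and C.E. Kenig: *The Neumann problem on Lipschitz domains*, Bull. Amer. Math. Soc. **4** (1981), 203–207

[16] S. Karlin: *Total Positivity*, Vol. I, Stanford University Press (1968)

[17] K. Kunisch and G. Peichl: *Shape optimization for mixed boundary value problems based on an embedding domain method*, Dynam. Contin. Discrete Impuls. Systems **4** (1998), 439–478

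[18] S. Lacoste-Julien: *Convergence rate of Frank–Wolfe for non-convex objectives*, arXiv:1607.00345

[19] J.M. Lane and R.F. Riesenfeld: *A geometric proof for the variation diminishing property of B-spline approximation*, J. Approx. Theory **37** (1983), 1–4

[20] B.Ya. Levin: *Lectures on Entire Functions*, Amer. Math. Soc., Providence (1996)

[21] F. Nazarov, L. Polterovich and M. Sodin: *Sign and area in nodal geometry of Laplace eigenfunctions*, Amer. J. Math. **127** (2005), 879–910

[22] L. Rondi: *Optimal stability estimates for the determination of defects by electrostatic measurements*, Inverse Problems **15** (1999), 1193–1212

[23] G. Verchota: *Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains*, J. Funct. Anal. **59** (1984), 572–611
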